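# Blind Source Separation: The Number of Samples Needed to Locate a Local Minimum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Leshem and van der Veen asked how many i.i.d. samples ensure that a finite sample cost function has a local minimum within distance $r$ of a minimum of its expectation, with probability $1-\varepsilon$. Suppose that the expected cost has curvature at least $\lambda$ on this ball. Let $G$, $L$, $M$ bound, in root mean square, the fluctuations of the gradient and of the Hessian at the minimum, and the Lipschitz constant of the Hessian fluctuation on the ball. We prove that it suffices for $N$ to exceed an absolute constant times $\lambda^{-2}[G^2/(r^2\varepsilon)+(L^2+GM)(1/\varepsilon+\Lambda)]$. Here $\Lambda$ is of order $\log^3N+\log N\log p$, and $p$ is the number of parameters. The term $GM/\lambda^2$ is the square root of the one given by Newton–Kantorovich arguments. In the worst case the bound is optimal up to an absolute constant when $p\ge2$, $\varepsilon<1/6$ and $\varepsilon\le1/\Lambda$. For smooth costs of polynomial growth in a fixed number of sub-Gaussian outputs, such as the constant modulus cost, we also obtain a sample size nearly linear in $p$.**

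***Index Terms*—Blind source separation, constant modulus algorithm, finite sample analysis, local minima, stability.**

## I. INTRODUCTION

Many blind separation methods select a beamformer by optimizing an expectation. Examples are the criteria of Godard [2] and of Treichler and Agee [3], and the contrasts of Comon [4]. A receiver has only a sample average at its disposal. Leshem and van der Veen [1, Theorem 3.1] gave an explicit number of samples after which this average should have a local minimum near a given minimum of the expectation. Their bound has one term for the gradient, one for the Hessian, and one for the higher derivatives.

The same question has since been studied for general M-estimators. We describe the results in the notation of the abstract, at a fixed confidence level.

One approach keeps the sample Hessian positive on a whole ball, whose radius must be of order $G/(\lambda\sqrt N)$. Under a Lipschitz condition this takes of order $G^2M^2/\lambda^4$ samples. This quantity results from the Newton–Kantorovich inequalities of Kuchibhotla [6], and it appears in the bounds of Zhang *et al.* [5] for convex costs. Gauss and Nagler [7] also control the curvature uniformly, by a matrix majorant.

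A second approach uses covering numbers and pays for the dimension. Mei *et al.* [8] require $N\gtrsim p\log N$ and sub-exponential Hessians; see [9] for recent bounds under sub-Gaussian increments. Localized to the above ball, a covering argument leads to $\sqrt p\,GM/\lambda^2$ for light-tailed data. Other results need further structure, such as self-concordance [10], a generalized linear form [11], or a benign *sample* landscape [12].

It has thus remained unclear how many samples the derivatives of a general nonconvex cost really demand. Our contributions are the following.

- With curvature $\lambda$ on the ball and only second moments of the derivatives, we reduce the third-order term to $GM/\lambda^2$, up to logarithms and with no power of $p$ (Theorem 3.1).
- We show that each term of the resulting bound is necessary for $p\ge2$ and $\varepsilon<1/6$ (Theorem 5.1). The two bounds agree up to an absolute constant when also $\varepsilon\le1/\Lambda$. In high dimension, no argument that establishes convexity on the ball can reach this sample size (Proposition 5.2).
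- For smooth costs of polynomial growth in a fixed number of sub-Gaussian outputs, we obtain a sample size linear in $p$ up to logarithms (Theorem 4.1).

The proof examines the Hessian only along an iteration that depends weakly on every sample. That such stability implies concentration is due to Bousquet and Elisseeff [13], and was sharpened by Feldman and Vondrák [14]; see [16] for vector-valued versions. Our dyadic telescoping is adapted from Bousquet *et al.* [15]. Auxiliary solutions computed without some of the data come from the leave-one-out method [17]–[19]. In [13]–[15] stability is a hypothesis. Here it depends on the very Hessian that we want to bound, and we establish the two together by induction.

Section II sets up the problem, and Section III proves the main theorem. Section IV treats costs of constant modulus type. Section V contains the lower bounds.

## II. DATA MODEL AND PROBLEM FORMULATION

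### A. Cost Functions

In source separation one observes $x_n=As_n+\nu_n$, with mixing matrix $A$, sources $s_n$ and noise $\nu_n$. A typical cost is the constant modulus (CM) cost $(|w^Hx|^2-1)^2$. Outside Section IV we do not use this model. The samples $x_1,\dots,x_N$ are i.i.d. copies of an arbitrary random element $x$, and $w\in\mathbb R^p$ collects the real parameters. We write

$$J^\infty(w)=E\,J(w,x),\qquad J^N(w)=\frac1N\sum_{n=1}^NJ(w,x_n),\qquad h(w,x)=J(w,x)-J^\infty(w).$$

Derivatives are taken in $w$. Vectors carry the Euclidean norm and matrices the operator norm.

### B. Problem Formulation

Let $w^o$ be a local minimum of $J^\infty$. Given $r>0$ and $0<\varepsilon<1$, we seek sample sizes for which $J^N$ has a local minimum $w^N$ with $\|w^N-w^o\|<r$, with probability at least $1-\varepsilon$. Throughout, $N\ge2$ and

$$\ell=\lceil\log_2N\rceil,\qquad \Lambda=\ell^3+\ell\log p .$$

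## III. THE LOCATION OF LOCAL MINIMA

### A. Main Result

Let $\lambda,G,L,M$ be positive numbers. We use the following conditions on the ball $\|w-w^o\|\le r$.

A1) $J(\cdot,x)$ and $J^\infty$ are twice continuously differentiable, and both derivatives commute with the expectation. Moreover, $\nabla J^\infty(w^o)=0$, and $\nabla^2J^\infty\succeq\lambda I$ on the ball.

A2) The three random variables $\|\nabla h(w^o,x)\|$, $\|\nabla^2h(w^o,x)\|$ and the Lipschitz constant of $\nabla^2h(\cdot,x)$ on the ball have root mean squares at most $G$, $L$ and $M$, respectively.

A2′) The same three variables are almost surely at most $G$, $L$ and $M$.

*Theorem 3.1:* Assume A1), and let $C=3\cdot10^6$. Suppose that either

(a) A2) holds and

$$N\ge\max\left\{\frac{10\,G^2}{\lambda^2r^2\varepsilon},\ \ C\,\frac{L^2+GM}{\lambda^2}\Big(\frac1\varepsilon+\Lambda\Big)\right\},\tag{1}$$

or (b) A2′) holds and

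$$N\ge\max\left\{\frac{10\,G^2}{\lambda^2r^2}\log\frac4\varepsilon,\ \ C\,\frac{L^2+GM}{\lambda^2}\Big(\ell\log\frac4\varepsilon+\Lambda\Big)\right\}.\tag{2}$$

Then, with probability at least $1-\varepsilon$, $J^N$ has a local minimum $w^N$ such that

$$\|w^N-w^o\|<r,\qquad \|w^N-w^o\|\le\frac{2.3}{\lambda}\|\nabla J^N(w^o)\|,\qquad \nabla^2J^N(w^N)\succeq0.45\,\lambda I .$$

We have not optimized $C$. Part (b) gives, for bounded fluctuations, the Chernoff type dependence on $\varepsilon$ anticipated in [1].

For small $r$, the conditions of (a) are weaker than those used in [1]. There the cost is represented by its Taylor series, and a weighted sum $D_3$ of all derivatives of order at least three has finite variance. Termwise differentiation shows that the Hessian is then $15D_3$-Lipschitz within distance $1/4$ of $w^o$. Also, $L^2$ can be taken no larger than the sum of the variances of the Hessian entries, which is the quantity used in [1]. By continuity, A1) holds for small $r$ with $\lambda$ close to the smallest eigenvalue of $\nabla^2J^\infty(w^o)$.

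Some restriction on $r$, such as A1), is unavoidable. In fact the explicit formula in [1] is incorrect without one. Take

$$J(w,x)=\tfrac12w^2+aw^3-xw+x^2,$$

with $x=\pm1$ equiprobable and $w^o=0$. The Hessian and $D_3$ have zero variance, so the sample size in [1] does not depend on $a$. But $J^N$ has no stationary point when the sample mean is below $-1/(12a)$. For $a>N/12$ this has probability at least $1/4$. The cause is that [1, eq. (48)] applies Chebyshev's inequality to an uncentered average.

### B. Proof of Theorem 3.1

We first prove a statement about centered random perturbations of a fixed strongly convex function. We then deduce the theorem by conditioning on the unusually large samples.

*Proposition 3.2:* Let $0<\delta<1$ and $u=\log(4p/\delta)+(2\ell+3)\log(3N)$. On $\mathcal W=\{\|w\|\le\rho\}$, let $f$ be a fixed $C^2$ function with $\nabla^2f\succeq\mu I$, $\mu>0$. Let $(h_n,z_n)$, $n\le N$, be independent pairs, where $h_n$ is a random $C^2$ function, $z_n\ge0$ and $Ez_n^2<\infty$. Suppose that for all $w,w'\in\mathcal W$ both $\nabla h_n(w)$ and $\nabla^2h_n(w)$ have mean zero, and

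$$\|\nabla h_n(w)\|\le\alpha_1z_n,\quad \|\nabla^2h_n(w)\|\le\alpha_2z_n,\quad \|\nabla^2h_n(w)-\nabla^2h_n(w')\|\le\alpha_3z_n\|w-w'\|,$$

with constants satisfying $\rho\alpha_3\le\alpha_2$. Put

$$F=f+\frac1N\sum_nh_n,\qquad v=\frac1N\sum_n(z_n^2+Ez_n^2).$$

Outside an event of probability at most $\delta$, the two inequalities

$$\|\nabla F(0)\|<\frac{\mu\rho}2,\qquad N\mu^2\ge1000\,uv\,(\alpha_2^2+\ell\alpha_1\alpha_3)\tag{3}$$

imply that $F$ has a stationary point $w^*$ with $\|w^*\|\le2\|\nabla F(0)\|/\mu$ and $\nabla^2F(w^*)\succeq\mu I/2$.

The proof uses one concentration inequality, which is derived in Appendix I.

*Lemma 3.3:* Let $(Y_n,m_n)$ be finitely many independent pairs. Suppose that the $Y_n$ are centered matrices with at most $p$ rows and at most $p$ columns, that $\|Y_n\|\le m_n$, and that $Em_n^2<\infty$. For $u\ge2$,

$$P\Big(\Big\|\sum Y_n\Big\|>5\sqrt{u\sum(m_n^2+Em_n^2)}\Big)\le4pe^{-u}.$$

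*Proof (Proposition 3.2):* After dividing $F$ by $\mu$, we may take $\mu=1$.

*The iteration.* For $y\in\mathbb R^p$, let $\Psi(y)$ minimize $f(w)+y^Tw$ over $\mathcal W$. Adding the optimality conditions for $y$ and $y'$ gives

$$\|\Psi(y)-\Psi(y')\|\le\|y-y'\|.$$

For $S\subseteq[N]=\{1,\dots,N\}$, put $h^S=N^{-1}\sum_{n\in S}h_n$ and

$$w_0^S=0,\qquad w_{t+1}^S=\Psi\big(\nabla h^S(w_t^S)\big).$$

Thus $w_t^S$ depends only on the $h_n$ with $n\in S$.

For a pair $\pi=(a,b)$ of points of $\mathcal W$, define

$$K_n(\pi)=\int_0^1\nabla^2h_n(a+\theta(b-a))\,d\theta,$$

so that $\nabla h_n(b)-\nabla h_n(a)=K_n(\pi)(b-a)$. For fixed $\pi$ this matrix is centered and has norm at most $\alpha_2z_n$. Moreover, $\|K_n(\pi)-K_n(\pi')\|\le\alpha_3z_n|\pi-\pi'|$, where $|\pi-\pi'|=\max\{\|a-a'\|,\|b-b'\|\}$.

*Blocks.* For $j=0,\dots,\ell$, cut $[N]$ into consecutive intervals of length $2^j$, the last one possibly shorter. These are the blocks of level $j$. There are fewer than $3N$ blocks in all. A block $B$ of level $j<\ell$ lies in a unique block $\hat B$ of level $j+1$, and each $\hat B$ arises from at most two blocks $B$.

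Let $\mathcal S_k$ be the family of sets obtained from $[N]$ by deleting at most $k$ blocks. Then $|\mathcal S_k|\le(3N)^k$. Put

$$\sigma_B^2=\sum_{n\in B}(z_n^2+Ez_n^2),\qquad d_B=\frac{10\sqrt u\,\alpha_1\sigma_B}{N}.$$

On every level the $\sigma_B^2$ sum to $Nv$.

*The good event.* Fix $S,S'\in\mathcal S_\ell$ and $0\le t,t'\le\ell$. For $B$ a block or the empty set, write $\pi^B=(w_t^{S\setminus B},w_{t'}^{S'\setminus B})$. Consider the inequalities

$$\Big\|\sum_{n\in S\cap B}\nabla h_n(w_t^{S\setminus B})\Big\|\le5\sqrt u\,\alpha_1\sigma_B,\tag{4}$$

$$\Big\|\sum_{n\in S\cap B}\big[K_n(\pi^B)-K_n(\pi^{\hat B})\big]\Big\|\le5\sqrt u\,\alpha_3\sigma_B\,|\pi^B-\pi^{\hat B}|,\tag{5}$$

$$\Big\|\sum_{n\in S}K_n(\pi^{[N]})\Big\|\le5\sqrt u\,\alpha_2\sqrt{Nv}.\tag{6}$$

Here (4) is required for all blocks, and (5) for those of level below $\ell$.

The points in (4) and (5) depend only on indices outside $B$, and those in (6) are deterministic. After conditioning on these points, Lemma 3.3 shows that each inequality fails with probability at most $4pe^{-u}$. Over all choices of $S,S',t,t',B$ there are at most

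$$2(3N)^{2\ell+1}(\ell+1)^2\le(3N)^{2\ell+3}$$

inequalities. By the choice of $u$, they all hold outside an event of probability at most $\delta$. From now on we assume that they hold, and that (3) holds. The rest of the argument is deterministic.

Call $(S,t)$ *stable* if $\|w_t^S-w_t^{S\setminus B}\|\le d_B$ for every block $B$.

*Lemma 3.4:* Let $S,S'\in\mathcal S_\ell$ and $t,t'\le\ell$. If $(S,t)$ and $(S',t')$ are stable, then

$$\Big\|\frac1N\sum_{n\in S}K_n(w_t^S,w_{t'}^{S'})\Big\|\le\frac13.\tag{7}$$

Consequently,

$$\|\nabla h^S(w_t^S)-\nabla h^S(w_{t'}^{S'})\|\le\tfrac13\|w_t^S-w_{t'}^{S'}\|.\tag{8}$$

*Proof:* Stability gives $|\pi^\emptyset-\pi^B|\le d_B$, and therefore $|\pi^B-\pi^{\hat B}|\le2d_{\hat B}$. Telescoping along the blocks that contain $n$ gives

$$\sum_{n\in S}K_n(\pi^\emptyset)=\sum_{n\in S}\big[K_n(\pi^\emptyset)-K_n(\pi^{\{n\}})\big]+\sum_{j<\ell}\ \sum_{B\text{ of level }j}\ \sum_{n\in S\cap B}\big[K_n(\pi^B)-K_n(\pi^{\hat B})\big]+\sum_{n\in S}K_n(\pi^{[N]}).$$

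The first sum has norm at most $\sum_n\alpha_3z_nd_{\{n\}}\le10\sqrt u\,\alpha_1\alpha_3v$. By (5) and the Cauchy–Schwarz inequality, each level contributes at most

$$\frac{100\,u\,\alpha_1\alpha_3}N\sum_B\sigma_B\sigma_{\hat B}\le100\sqrt2\,u\,\alpha_1\alpha_3v .$$

The last sum is bounded by (6). Hence, by (3), the left side of (7) is at most

$$\frac{152\,u\ell v\,\alpha_1\alpha_3}N+5\alpha_2\sqrt{\frac{uv}N}\le0.152+\frac5{\sqrt{1000}}<\frac13 .$$

Inequality (8) follows from the definition of $K_n$. □

*Lemma 3.5:* If $0\le t\le\ell$ and $S\in\mathcal S_{\ell-t}$, then $(S,t)$ is stable.

*Proof:* For $t=0$ all iterates vanish. Assume the claim for some $t<\ell$. Let $S\in\mathcal S_{\ell-t-1}$, let $B$ be a block, and put $S'=S\setminus B$. Both $S$ and $S'$ belong to $\mathcal S_{\ell-t}$, so $(S,t)$ and $(S',t)$ are stable. By (8) and (4),

$$\|w_{t+1}^S-w_{t+1}^{S'}\|\le\|\nabla h^S(w_t^S)-\nabla h^S(w_t^{S'})\|+\frac1N\Big\|\sum_{n\in S\cap B}\nabla h_n(w_t^{S'})\Big\|\le\frac{d_B}3+\frac{d_B}2\le d_B .$$

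This proves the claim for $t+1$. □

*From the iterates to a stationary point.* Write $w_t=w_t^{[N]}$, $\Phi=\Psi\circ\nabla h^{[N]}$ and $g=\|\nabla F(0)\|$. Since $\Psi(-\nabla f(0))=0$, we have $\|w_1\|\le g$. By Lemma 3.5, $([N],t)$ is stable for every $t\le\ell$. Thus (8) and (7) give

$$\|w_{t+1}-w_t\|\le3^{-t}g\quad(t\le\ell),\qquad \|\nabla^2h^{[N]}(w_\ell)\|\le\tfrac13 .$$

Let $r_1=2\cdot3^{-\ell}g$, which is at most $\rho/N$. Let $\mathcal V=\{w\in\mathcal W:\|w-w_\ell\|\le r_1\}$. On $\mathcal V$, by (3),

$$\|\nabla^2h^{[N]}\|\le\frac13+\alpha_3\sqrt v\,r_1\le\frac13+\frac{\alpha_2\sqrt v}N\le\frac12 .$$

So $\Phi$ is $\frac12$-Lipschitz on the closed convex set $\mathcal V$. It moves $w_\ell$ by at most $r_1/2$, and hence maps $\mathcal V$ into itself. Its fixed point $w^*$ satisfies

$$\|w^*\|\le\sum_{t<\ell}3^{-t}g+r_1\le2g<\rho .$$

As $w^*$ is interior to $\mathcal W$, the equation $w^*=\Phi(w^*)$ means that $\nabla f(w^*)+\nabla h^{[N]}(w^*)=0$. Finally, $\nabla^2F(w^*)\succeq I/2$. This proves Proposition 3.2. □

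We turn to the theorem. Normalize $w^o=0$ and $\lambda=1$. Let $\zeta(x)$ be the maximum of the three variables in A2), after dividing them by $G$, $L$ and $M$. Then $E\zeta^2\le3$ in case (a), and $\zeta\le1$ in case (b).

Let $\gamma=1/\varepsilon$ in case (a) and $\gamma=\log(4/\varepsilon)$ in case (b). Put

$$\Theta=L^2+GM,\quad \rho=G\sqrt{10\gamma/N},\quad \alpha_3=M,\quad \alpha_2=L+\rho M,\quad \alpha_1=G+\rho\alpha_2 .$$

The hypotheses give $\rho\le r$ and $N\ge C\Theta\gamma$. On $\|w\|\le\rho$, the function $h(\cdot,x)$ satisfies the three bounds of Proposition 3.2 with $z=\zeta(x)$. Since $\rho^2M^2\le10\Theta/C$, we have $\alpha_2^2\le3\Theta$. It follows that $\rho\alpha_2\le G\sqrt{30/C}\le G$. Therefore

$$\alpha_2^2+\ell\alpha_1\alpha_3\le5\ell\Theta.\tag{9}$$

Take $\delta=\varepsilon/4$. Using $\log(3N)\le2\ell$, and $\log^2y\le y$ for $y\ge1$, we get

$$u\ell\le\ell\log(4/\varepsilon)+12\Lambda\le1/\varepsilon+13\Lambda.\tag{10}$$

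*Case (b).* Apply Proposition 3.2 with $f=J^\infty$, $h_n=h(\cdot,x_n)$, $z_n=1$ and $\mu=1$. The second inequality in (3) follows from (2), (9) and (10).

For the first, recall that a sum of $N$ independent centered vectors of norm at most $G$ has norm at least $y$ with probability at most $2e^{-y^2/(2NG^2)}$ [20, Theorem 3.5]. Hence $P(\|\nabla J^N(0)\|\ge\rho/2)\le\varepsilon/2$, and (b) follows.

*Case (a).* Let $\tau^2=\max\{6,N\varepsilon\}$ and $\zeta_n=\zeta(x_n)$. Call $x_n$ *large* if $\zeta_n>\tau$, and *small* otherwise. We have

$$P(\zeta>\tau)\le\tfrac12,\qquad E[\zeta\,1_{\zeta>\tau}]\le3/\sqrt{N\varepsilon}.$$

Each of the two inequalities

$$\frac1N\sum_{\text{large}}\zeta_n\le\frac8{\sqrt{N\varepsilon}},\qquad \frac1N\sum_{\text{small}}\zeta_n^2\le8\tag{11}$$

fails with probability at most $\varepsilon/8$. For the first, the left side has variance at most $3/N$, and we use Chebyshev's inequality. The second holds surely if $\tau^2=6$. Otherwise its left side has mean at most $3$ and variance at most $3\tau^2/N=3\varepsilon$, and Chebyshev's inequality applies again.

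Condition on which samples are large, and on their values. The small samples are then independent, with the law of $x$ given $\zeta\le\tau$. Put $\bar h=E[h(\cdot,x)\mid\zeta\le\tau]$ and

$$f=J^\infty+\frac1N\sum_{\text{large}}h(\cdot,x_n)+\frac1N\sum_{\text{small}}\bar h .$$

For small samples let $h_n=h(\cdot,x_n)-\bar h$ and $z_n=\zeta_n+\sqrt3$. For large samples let $h_n=0$ and $z_n=0$. Then $F=J^N$. Since $E[\zeta^2\mid\zeta\le\tau]\le3$, the pairs $(h_n,z_n)$ satisfy the hypotheses of Proposition 3.2 under the conditional law.

Because $h$ is centered, $\bar h=-E[h\,1_{\zeta>\tau}]/P(\zeta\le\tau)$. Hence $\|\nabla^2\bar h\|\le6\alpha_2/\sqrt{N\varepsilon}$. The first inequality in (11) depends only on the conditioning variables. When it holds,

$$\nabla^2f\succeq\Big(1-\frac{14\alpha_2}{\sqrt{N\varepsilon}}\Big)I\succeq\big(1-14\sqrt{3/C}\big)I\succeq0.9\,I .$$

We may thus take $\mu=0.9$.

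For small samples, $z_n^2\le2\zeta_n^2+6$, and the conditional mean of $z_n^2$ is at most $12$. So the second inequality in (11) gives $v\le34$. By (9) and (10), the second inequality in (3) then holds as soon as

$$0.81N\ge170000\,\Theta\,(1/\varepsilon+13\Lambda),$$

and this follows from (1). Finally,

$$P\big(\|\nabla J^N(0)\|\ge0.45\rho\big)\le\frac{G^2}{0.45^2N\rho^2}\le\frac\varepsilon2 .$$

The excluded events have total probability at most $\varepsilon/8+\varepsilon/8+\varepsilon/4+\varepsilon/2=\varepsilon$. Outside them, Proposition 3.2 gives all the conclusions of Theorem 3.1. □

## IV. COST FUNCTIONS OF CONSTANT MODULUS TYPE

### A. The Location of Local Minima

For separation costs, the norms in A2) themselves grow with the number of sensors. These costs, however, depend on $w$ only through a few outputs:

$$J(w,x)=\phi\big(y(x)+U(x)^T(w-w^o)\big),\qquad y(x)\in\mathbb R^k,\quad U(x)\in\mathbb R^{p\times k}.\tag{12}$$

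In this case it is enough to delete one sample at a time.

*Theorem 4.1:* Let $J$ have the form (12), and assume the following.

- $\phi$ is $C^3$, and its derivatives of orders one to three have norm at most $b(1+\|z\|)^s$ at each $z$, where $s\ge0$.
- $Ee^{\|y\|^2/\kappa^2}\le2$, and $Ee^{\|U^Ta\|^2/\kappa^2}\le2$ for every unit vector $a$.
- $\nabla J^\infty(w^o)=0$ and $\nabla^2J^\infty(w^o)\succeq\lambda I$, where $\lambda>0$.

There is a constant $C_1$, depending only on $k,s,\kappa$ and $b/\lambda$, with the following property. If $\varepsilon<1/2$ and

$$N\ge C_1(p+u)u^{2s+1},\qquad u=\log(N/\varepsilon),\tag{13}$$

then with probability at least $1-\varepsilon$ the function $J^N$ has a strict local minimum $w^N$ with $\|w^N-w^o\|\le2\|\nabla J^N(w^o)\|/\lambda$.

The proof, in Appendix II, is a constrained variant of the leave-one-out method [17], [18]. Unlike [8], the theorem does not need sub-exponential Hessians, which the CM cost lacks in Gaussian noise. Unlike the single-output analysis of Han [19], it allows dependent coordinates.

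### B. The Required Number of Samples

The CM cost has $\phi(z)=(\|z\|^2-1)^2$, with $k=2$ and $s=3$. Let the sources be independent, centered, sub-Gaussian and of unit variance, and let the noise be centered, Gaussian and independent of them. Assume that $R=Exx^H$ is nonsingular. Use $R^{1/2}w$ as the parameter, with its phase fixed by one real linear constraint.

Stationarity under scaling of $w^o$ gives $E|(w^o)^Hx|^4=E|(w^o)^Hx|^2$, so the output power is at most one. Hence $\kappa$ depends only on the sub-Gaussian norms of the sources.

Let $\lambda$ and $G$ be computed at $w^o$ in these coordinates, and suppose that $\lambda>0$. The signal-to-interference loss considered in [1] satisfies

$$\|(w-w^o)^HA\|^2\le\|R^{1/2}(w-w^o)\|^2 .$$

By Theorem 4.1 and Markov's inequality, this loss is at most $\Delta$ at some local minimum, with probability at least $1-2\varepsilon$, whenever (13) holds and

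$$N\ge\frac{4G^2}{\lambda^2\Delta\,\varepsilon}.$$

The mixing matrix enters only through these values of $\lambda$ and $G$.

## V. LOWER BOUNDS ON THE NUMBER OF SAMPLES

Put $D=\lambda^{-2}\max\{G^2/r^2,\ L^2,\ GM\}$. By *failure* we mean that $J^N$ has no local minimum in $\|w-w^o\|<r$.

*Theorem 5.1:* Let $p\ge2$, and let $\lambda,r,G,L,M$ be arbitrary positive numbers.

(a) If $\varepsilon<1/6$ and $N<D/(22\varepsilon)$, there is a cost satisfying A1) and A2) for which failure has probability greater than $\varepsilon$.

(b) If $D\ge16$ and $N\ge D/2$, there is a cost satisfying A1) and A2′) for which failure has probability at least $\frac14e^{-32N/D}$.

When $\varepsilon\le1/\Lambda$, condition (1) follows from $N\ge4CD/\varepsilon$. Part (a) therefore shows that (1) is then optimal up to an absolute constant. Part (b) shows that (2) is optimal up to logarithmic factors in $N$ and $p$, for large $D$ and small $\varepsilon$.

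*Proof:* Take $\lambda=1$ and $w^o=0$. Let $\xi$ be symmetric with $E\xi^2=1$, let $\bar\xi$ be its sample mean, and put $a=2/\sqrt D$. Let $J=\frac12\|w\|^2+h$. According to which term attains the maximum in $D$, choose

$$h=-G\xi w_1,\qquad h=-\tfrac12L\xi\|w\|^2,\qquad\text{or}\qquad h=-\xi w_1\big(G+\tfrac14Mw_2^2\big).$$

Each choice satisfies A1) and A2), and also A2′) if $|\xi|=1$.

We claim that $\bar\xi\ge a$ forces failure. In the first case the only stationary point has norm $G\bar\xi\ge2r$. In the second the Hessian is negative definite. In the third, every stationary point has $w_1=\bar\xi(G+Mw_2^2/4)$, and there

$$\frac{\partial^2J^N}{\partial w_2^2}=1-\tfrac12M\bar\xi w_1\le1-\tfrac12GM\bar\xi^2\le-1 .$$

For (a), put $q=\min\{1/N,(Na)^{-2}\}$. Let $\xi=\pm q^{-1/2}$ with probability $q/2$ each, and $\xi=0$ otherwise. If exactly one sample is nonzero and it is positive, then $\bar\xi\ge a$. This has probability

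$$\frac{Nq}2(1-q)^{N-1}\ge\frac1{2e}\min\Big\{1,\frac D{4N}\Big\}>\varepsilon .$$

For (b), let $\xi=\pm1$ be equiprobable under $P$. Let $Q$ be the law of $N$ independent signs of mean $2a\le1$. Since $Na^2\ge2$, Chebyshev's inequality gives $Q(\bar\xi\ge a)\ge1/2$. The relative entropy of $Q$ with respect to $P$ is at most $4Na^2$. By the data processing inequality it is at least $\frac12\log(1/P(\bar\xi\ge a))-\log2$. Hence $P(\bar\xi\ge a)\ge\frac14e^{-8Na^2}$. □

The next result shows that convexity on the ball really can require the square of $GM/\lambda^2$. The use of exponentially many independent perturbations follows Feldman [24].

*Proposition 5.2:* Let $p=N+1$ and $N<(GM/(60\lambda^2))^2$. There is a cost satisfying A1) and A2′), for all $r,L>0$, with the following property. With probability at least $1-1/e$, the Hessian of $J^N$ is negative definite at some point within distance $G/(\lambda\sqrt N)$ of $w^o$.

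*Proof:* Take $\lambda=1$, $w^o=0$ and $\eta=G/(5\sqrt N)$. By comparison of volumes, a maximal $2\eta$-separated subset of the ball of radius $4\eta$ has at least $2^p$ points $c_j$. The open balls of radius $\eta$ around them are disjoint. Discard the one containing the origin, if there is one. At least $2^N$ remain.

The function $\psi(w)=(1-\|w\|^2)_+^3$ has a $72$-Lipschitz Hessian that vanishes for $\|w\|\ge1$, and $\nabla^2\psi(0)=-6I$. With independent equiprobable signs $\xi_0,\xi_1,\dots$, let

$$J=\tfrac12\|w\|^2-G\xi_0w_1+\frac{M\eta^3}{72}\sum_{j\ge1}\xi_j\,\psi\Big(\frac{w-c_j}\eta\Big).$$

Conditions A1) and A2′) hold because the bumps are disjoint and avoid the origin. With probability at least $1-(1-2^{-N})^{2^N}\ge1-1/e$, some $\xi_j$ with $j\ge1$ equals $1$ in all $N$ samples. Then $\nabla^2J^N(c_j)=(1-M\eta/12)I\prec0$. □

## VI. CONCLUSION

When the expected cost is strongly convex on the ball and the derivatives have second moments, the worst-case number of samples is of order $D/\varepsilon$, for $p\ge2$, $\varepsilon<1/6$ and $\varepsilon\le1/\Lambda$. In particular, a local minimum appears in the right place long before the sample cost must be convex around it. For larger $\varepsilon$, and for bounded fluctuations, our upper and lower bounds differ by logarithmic factors, and we do not know how many of these are needed. The results concern the existence and location of a local minimum. They do not assert its uniqueness.

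## APPENDIX I
## A SELF-NORMALIZED BOUND FOR MATRIX SUMS

We prove Lemma 3.3 by a symmetrization in the spirit of Panchenko [21]. Put $Q=\sum m_n^2$ and $V=EQ$, and let $(Y_n',m_n')$ be independent copies of the pairs.

Given the original variables, choose unit vectors $a,b$ with $a^T(\sum Y_n)b=\|\sum Y_n\|$. By the inequalities of Chebyshev and Markov, with conditional probability at least $1/2$ we have both

$$\Big|a^T\Big(\sum Y_n'\Big)b\Big|\le2\sqrt V,\qquad \sum m_n'^2\le4V .$$

Note that $5\sqrt{u(Q+V)}\ge\sqrt{2u}(\sqrt Q+3\sqrt V)$ and $\sqrt{2u}\ge2$. So these two bounds, together with the event in the lemma, imply

$$\Big\|\sum(Y_n-Y_n')\Big\|>\sqrt{2u}\,\big(\sqrt Q+2\sqrt V\big)\ge\sqrt{2u\sum(m_n+m_n')^2}.$$

Exchanging a pair with its copy changes the sign of $Y_n-Y_n'$ and preserves $m_n+m_n'$. We may therefore insert independent random signs $\epsilon_n$.

For fixed $d_1\times d_2$ matrices $B_n$, Tropp's inequality [22, Theorem 1.5] implies

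$$P\Big(\Big\|\sum\epsilon_nB_n\Big\|>y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2}{2\sum\|B_n\|^2}\Big).$$

Hence half of the probability in the lemma is at most $2pe^{-u}$. □

## APPENDIX II
## PROOF OF THEOREM 4.1

Take $w^o=0$ and $\lambda=1$. The symbol $\lesssim$ hides constants that depend only on $k,s,\kappa,b$. Put $\beta=u^{s/2}$ and $\theta=\sqrt{(p+u)/N}$. Then (13) reads $u\beta^4\theta^2\le1/C_1$.

With probability at least $1-\varepsilon/2$,

$$\max_n\|y_n\|\lesssim\sqrt u,\qquad \max_n\|U_n\|^2\lesssim N\theta^2,\qquad \Big\|\frac1N\sum_nU_nU_n^T\Big\|\lesssim1,$$

$$\|\nabla J^N(0)\|+\|\nabla^2J^N(0)-\nabla^2J^\infty(0)\|\lesssim\beta\theta .$$

The first two bounds follow from the sub-Gaussian tails and a union bound, over $n$ and over a $\frac14$-net of the unit sphere with at most $9^p$ points.

For the others we use Bernstein's inequality [23, Section 2.8] on the same net. It states that an average of $N$ i.i.d. variables of sub-exponential norm at most $K$ is within $O(K(\sqrt{t/N}+t/N))$ of its mean, with probability at least $1-2e^{-t}$. We take $t$ of order $p+u$. For the gradient and the Hessian, first multiply each term by the indicator of $\|y_n\|\le c\sqrt u$, with $c$ large. Then $K\lesssim\beta$ in every fixed direction. By the Cauchy–Schwarz inequality, the truncation changes the means by $\lesssim N^{-1/2}\le\theta$.

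Let $\tau=c_1/\beta$, with $c_1\le1$ small, and put

$$\Omega=\{w:\|U_n^Tw\|\le\tau\text{ for all }n\}.$$

Define $\Omega_{-n}$ and $J^N_{-n}$ by omitting the $n$th constraint and the $n$th term. If $\|U_n^Tw\|\le\tau$, then

$$\nabla^2J(w,x_n)\succeq\nabla^2J(0,x_n)-O(\beta\tau)\,U_nU_n^T .$$

Omitting one term changes the Hessian at $0$ by $\lesssim\beta\theta^2$, and the gradient by $\lesssim\beta\theta$. So for $c_1$ small and $C_1$ large, on the above event, $\nabla^2J^N\succeq I/2$ on $\Omega$ and $\nabla^2J^N_{-n}\succeq I/2$ on $\Omega_{-n}$.

Let $w^N$ and $w_{-n}$ be the minimizers over these closed convex sets. Set $w_{-n}=0$ whenever its own Hessian bound fails, so that $w_{-n}$ is always independent of $x_n$. Strong convexity gives

$$\|w^N\|\le2\|\nabla J^N(0)\|,\qquad \|w_{-n}\|\lesssim\beta\theta .$$

By independence, outside a further event of probability $\varepsilon/2$ we have $\|U_n^Tw_{-n}\|\lesssim\sqrt u\,\|w_{-n}\|$ for every $n$. By (13) this is at most $\tau/2$. In particular, $w_{-n}\in\Omega$.

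Adding the optimality conditions of $w^N$ and $w_{-n}$ now gives

$$\tfrac12\|w_{-n}-w^N\|^2\le\big(\nabla J^N(w_{-n})-\nabla J^N(w^N)\big)^T(w_{-n}-w^N)\le\frac1N\nabla J(w_{-n},x_n)^T(w_{-n}-w^N).$$

Since $\|\nabla J(w_{-n},x_n)\|\lesssim\beta\|U_n\|$, we obtain

$$\|U_n^T(w^N-w_{-n})\|\lesssim\beta\|U_n\|^2/N\lesssim\beta\theta^2 .$$

By (13) this is less than $\tau/2$. Hence no constraint is active at $w^N$, and $w^N$ is a strict local minimum of $J^N$. □
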